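# CONSTANT-FACTOR DIAMETER CLUSTERING OF METRIC DATA BY A LOCAL, MONOTONE ADMISSIBLE AND METRIC ADMISSIBLE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Van Ness [*Pattern Recognition* **31**, 1573–1578 (1998)] proved that farthest neighbor is the only Lance and Williams algorithm that is both monotone admissible and metric admissible. Its $k$-clustering can have a diameter of order $k$ times the optimum. This paper shows that the two conditions do not force such a loss. An agglomerative algorithm is constructed that satisfies both and is local, meaning that the distance between two clusters does not depend on points outside them. For all metric data, all $k$ and all ways of breaking ties, its diameter is at most 56 times the optimum. No such result is possible for the separation between clusters. Every local metric admissible algorithm has a run, on at most $n$ points of the real line, that misses the best separation by a factor of order $\sqrt n$.

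Clustering admissibility · Monotone admissibility · Metric admissibility · Agglomerative clustering · Cluster diameter · Approximation ratio

## 1. MONOTONE AND METRIC ADMISSIBLE CLUSTERING ALGORITHMS

Fisher and Van Ness$^{(1)}$ proposed monotone admissibility for applications in which only the ordering of the distances can be trusted. Chen and Van Ness$^{(2)}$ proposed metric admissibility for applications in which the distances between clusters should obey the triangle inequality. They later showed$^{(3)}$ that, in the family of Lance and Williams,$^{(4)}$ the first condition leaves only nearest neighbor and farthest neighbor, and the two conditions together leave only farthest neighbor. Since both algorithms can perform badly, they suggested that monotone admissibility may be too strong a demand. The question considered here is whether the poor performance comes from the admissibility conditions or from the Lance and Williams formula.

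Let $X$ be a set of $n$ points with a distance $d$. An agglomerative algorithm begins with the one-point clusters, with $D(\{x\},\{y\})=d(x,y)$. At each stage it merges two clusters whose distance $D$ is smallest and defines the distances from their union to the other clusters. All other distances are kept. The distance between the merged clusters is the *height* of the merge. Ties are resolved arbitrarily, and any resulting sequence of merges is a *run*. The stage with $k$ clusters is the *$k$-clustering* of the run.

We drop the Lance and Williams formula but keep the following property, which every algorithm in that family has. It is the locality of linkage-based clustering [see reference (5)], extended to allow dependence on earlier merges.

**Definition 1.** An agglomerative algorithm is *local* if $D(A,B)$, and any choices permitted when $A$ and $B$ are merged, depend only on the original distances within $A\cup B$ and on the merges that built $A$ and $B$. The order of these merges and the choices made in them may be used. The names of the points may not.

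**Definition 2.** An algorithm is *monotone admissible* if replacing $d$ by $g\circ d$, where $g$ is strictly increasing and $g(0)=0$, does not change the possible runs. It is *metric admissible* if, whenever $d$ is a metric (or pseudo-metric), $D$ is a metric (or pseudo-metric) on the clusters at every stage of every run.

**Definition 3.** The *diameter* of a clustering is the largest distance between two points in the same cluster. Its *separation* is the smallest distance between two points in different clusters. The least diameter of a partition of $X$ into $k$ clusters is denoted by $\Delta_k$.

The *diameter ratio* of an algorithm is the worst ratio, over metric data, between the diameter of its $k$-clustering and $\Delta_k$. Dasgupta and Long$^{(6)}$ showed that this ratio grows at least linearly in $k$ for nearest neighbor. Arutyunova *et al.*$^{(7)}$ proved the same for farthest neighbor, and showed that the order is exactly $k$ for nearest neighbor and for minimax linkage. Dasgupta and Laber$^{(8)}$ gave the upper bound $O(k^{1.30})$ for farthest neighbor. Hausdorff linkage$^{(9)}$ is a local algorithm outside the Lance and Williams family that satisfies both admissibility conditions. However, we know of no earlier bound below order $k$, on general metric data, for any local monotone admissible algorithm.

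A ratio of 8 is attained by the doubling algorithms of Charikar *et al.*$^{(10)}$ and Dasgupta and Long.$^{(6)}$ These compare distances with one geometric sequence of thresholds, shared by the whole data set, and are not monotone admissible. No hierarchical method has a ratio below $3+2\sqrt2$ for all $k$.$^{(11)}$ Table 1 compares these results with the one proved below.

Table 1. Diameter ratios on general metric data

| Algorithm | Monotone admissible | Metric admissible | Diameter ratio |
|---|---|---|---|
| Nearest neighbor | Yes | No | $\Theta(k)$ |
| Farthest neighbor | Yes | Yes | $\Omega(k)$ and $O(k^{1.30})$ |
| Doubling | No | No cluster distance defined | At most 8 |
| Definition 4 below | Yes | Yes | At most 56 |

Section 2 constructs and analyzes the new algorithm. Section 3 proves the lower bound for separation.

## 2. AN ADMISSIBLE ALGORITHM WITH A CONSTANT DIAMETER RATIO

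Two ideas are borrowed from the doubling algorithms. Each cluster has a center that absorbs nearby clusters, and $k+1$ well-separated centers give a lower bound on $\Delta_k$. The second idea goes back to Gonzalez.$^{(12)}$

The difficulty is that a monotone admissible algorithm cannot double a distance, and the clusters of a local algorithm cannot agree on common thresholds. Each cluster will instead find thresholds among its own distances by counting the steps in paths. Paths of bounded length were used to define clusters by Hubert.$^{(13)}$

Let $A$ be a cluster with a center $c(A)\in A$. Define $r_j(A)$ to be the least $t\ge0$ such that every point of $A$ can be reached from $c(A)$, within $A$, in at most $j$ steps of length at most $t$. Write

$$\delta(A,B)=d(c(A),c(B)).$$

**Definition 4.** In the *center algorithm*, each cluster $A$ has a center $c(A)$ and five numbers $s_3(A)$, $s_4(A)$, $s_5(A)$, $s_6(A)$ and $b(A)$. For a one-point cluster all five are zero. For distinct clusters put

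$$
f(A,B)=\begin{cases}
0 & \text{if } \delta(A,B)<b(B),\\
s_5(A) & \text{if } \delta(A,B)\ge b(B) \text{ and } s_3(A)<s_4(B),\\
s_3(A) & \text{otherwise,}
\end{cases}\tag{1}
$$

and

$$
D(A,B)=\max\bigl\{\delta(A,B),\ s_6(A),\ s_6(B),\ \min\{f(A,B),f(B,A)\}\bigr\}.\tag{2}
$$

When $A$ and $B$ are merged, let $t=\max\{D(A,B),b(A),b(B)\}$. One of the two is made the *host* and the other the *guest*, as follows.

(i) If $\max\{s_4(A),s_4(B)\}>t$, the host is the cluster with the larger $s_4$. The union inherits the value of $b$ from the host.

(ii) Otherwise, the host is a cluster with $b=t$ if there is one, and the cluster with the smaller $s_3$ if there is not. The union has $b=t$.

If both clusters qualify, either may be the host. The union takes the center of the host, and

$$
s_j(A\cup B)=\max\{s_j(\text{host}),\ r_j(\text{guest})\},\qquad j=3,4,5,6.\tag{3}
$$

The three lines of equation (1) have the following purposes. By the third line, two clusters normally wait until the height reaches $s_3$ for one of them. By the first line, a cluster that has just received a new value of $b$ absorbs every cluster whose center is closer than $b$. This keeps the centers apart. It could also produce long chains, if the absorbed clusters were already deep in the sense that $s_4$ exceeds the largest height so far. The second line prevents this: a deep cluster takes in its neighbor before that neighbor can start absorbing.

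The algorithm is defined for any distance. In the inequalities of this section, $d$ is assumed to be a metric or pseudo-metric.

**Lemma 5.** Every cluster $A$ satisfies $r_3(A)\le 2r_6(A)$ and

$$
s_6(A)\le s_5(A)\le s_4(A)\le s_3(A)\le 2s_6(A).\tag{4}
$$

If all merges that built $A$ had height at most $h$, where $h\geq 0$, then

$$
r_{j+1}(A)\le\max\{h,s_j(A)\},\qquad j=3,4,5,6.\tag{5}
$$

*Proof.* The number $r_j(A)$ is nonincreasing in $j$. Joining consecutive steps in pairs turns a path of at most six steps of length at most $t$ into a path of at most three steps of length at most $2t$. Hence $r_3(A)\le2r_6(A)$, and (4) follows from (3) by induction.

The cluster $A$ consists of $c(A)$ and the guests that this center has received. Since $D\ge\delta$, the center of each guest is within $h$ of $c(A)$. From there, every point of the guest can be reached in at most $j$ further steps of length at most $s_j(A)$. This gives (5). □

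**Lemma 6.** The center algorithm is local, monotone admissible and metric admissible.

*Proof.* Locality is immediate from Definition 4. Every number used by the algorithm is zero or an original distance, and is selected by comparisons alone. Applying $g$ therefore replaces each number by its image and changes no comparison. The same holds if $g$ is applied at a later stage, as in reference (3), to the original distances and all stored numbers.

The distance $D$ is symmetric, and it is positive for distinct clusters when $d$ is a metric. Let $A$, $B$ and $C$ be distinct clusters. Then

$$\delta(A,B)\le\delta(A,C)+\delta(C,B)\le D(A,C)+D(C,B).$$

By (1) and (4),

$$\min\{f(A,B),f(B,A)\}\le\min\{s_3(A),s_3(B)\}\le s_6(A)+s_6(B).$$

Thus each of the other three terms in (2) is at most $s_6(A)+s_6(B)$, which is at most $D(A,C)+D(C,B)$. □

Call a stage *$h$-regular* if all earlier merges had height at most $h$ and every cluster $A$ satisfies

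(R1) $b(A)\le h$ and $s_6(A)\le h$;

(R2) $s_5(A)\le h$ or $s_5(A)<s_4(A)$;

(R3) $s_4(A)\le2b(A)$ and $s_3(A)\le4b(A)$; and

(R4) $\delta(A,B)\ge b(A)$ for every other cluster $B$.

**Lemma 7.** Suppose that a stage is $h$-regular and that its smallest cluster distance is $H>h$. Continue the run until all cluster distances exceed $H$ or only one cluster is left. Then every cluster formed on the way has $s_6\le H$, and the last stage is $H$-regular.

*Proof.* Call the clusters of the starting stage *old*. If $A$ is old and $s_4(A)\le H$, then (R2) and (5) give

$$
s_5(A)<H\quad\text{and}\quad r_6(A)<H.\tag{6}
$$

Call a stage *settled* if it is $H$-regular and each of its clusters is of one of three kinds:

(a) an old cluster;

(b) an *enlarged* cluster, which properly contains an old cluster $A_0$ with $s_4(A_0)>H$, has the same $c$, $b$ and $s_4$ as $A_0$, and has values of $s_3$, $s_5$ and $s_6$ at least those of $A_0$; or

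(c) a *renewed* cluster, which has $b=H$.

The starting stage is settled.

At a settled stage all cluster distances are at least $H$. For a pair that includes a renewed cluster, this follows from (R4). Any other pair comes from a pair of old clusters by keeping $\delta$, $b$ and $s_4$ fixed and possibly increasing $s_3$, $s_5$ and $s_6$. Since $s_5\le s_3$, such a change cannot decrease (1) or (2).

Consider a merge of height $H$ made at a settled stage, with host $A$ and guest $B$. Here $t=H$, and by (R4) the first line of (1) does not apply. We show that the run reaches another settled stage. We also show that at any stage in between, all values of $s_6$ are at most $H$ and some cluster distance is less than $H$. The lemma then follows by induction.

One observation will be used repeatedly.

(∗) Suppose that a host satisfies (R1) and (R2) with $H$ in place of $h$, its guest has $s_4\le H$, and their union has $b=H$. Then the union satisfies (R1)–(R3) with $H$ in place of $h$.

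Indeed, the guest has $r_6\le r_5\le H$ by (5), which gives (R1) and (R2). Then (4) gives $s_4\le s_3\le2H$ for the union, and (R3) follows.

Note also that a merge never creates a new center. Hence (R4) persists for every cluster whose center and value of $b$ are unchanged.

*Case 1: rule (i) applies.* Then $s_3(A)\ge s_4(A)\ge s_4(B)$, so $f(A,B)=s_3(A)>H$. Since $D(A,B)=H$, we must have $f(B,A)\le H$. Whichever of the last two lines of (1) applies to $f(B,A)$, it follows that

$$s_5(B)\le H\quad\text{and}\quad s_3(B)<s_4(A).$$

By Lemma 5 and (R3),

$$
r_6(B)\le H,\qquad r_5(B)\le r_4(B)<s_4(A),\qquad r_3(B)\le2H<2s_4(A)\le4b(A).
$$

So the union has the same $c$, $b$ and $s_4$ as $A$, and satisfies (R1)–(R4). It is renewed if $A$ was renewed, and enlarged otherwise. The new stage is settled.

*Case 2: rule (ii) applies and at least one of the two clusters is renewed.* Then the host is renewed and $s_4(B)\le H$. The center and the value $b=H$ are unchanged. By (∗), the new stage is settled.

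*Case 3: rule (ii) applies and neither cluster is renewed.* Both clusters have $s_4\le H$, so both are old. One of $f(A,B)$ and $f(B,A)$ is at most $H$. By (1), one of the two clusters therefore has $s_3\le H$. Neither has $b=H$, so the host is the one with the smaller $s_3$, and $s_3(A)\le H$.

Let $\mathcal N$ be the set of clusters $C$, other than $A$ and $B$, with $\delta(A,C)<H$. We claim that every $C\in\mathcal N$ is old and has $s_4(C)\le H$. By (R4), $C$ is not renewed. Assume that $s_4(C)>H$, and let $C_0$ be the old cluster with the same center. Then $s_3(A)<s_4(C_0)$. At the starting stage, (R1) and (6) give

$$
D(A,C_0)\le\max\{\delta(A,C_0),s_6(A),s_6(C_0),s_5(A)\}<H.
$$

This contradicts the choice of $H$. Thus $s_4(C)\le H$, so $C$ is not enlarged, and the claim holds.

The union $U=A\cup B$ has center $c(A)$ and $b(U)=H$. It has $s_6(U)<H$, by (R1) for the old cluster $A$ and (6) for $B$. For every $C\in\mathcal N$ we have $f(C,U)=0$, and hence

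$$
D(U,C)=\max\{\delta(U,C),s_6(U),s_6(C)\}<H.
$$

Every other pair that includes $U$ has $\delta\ge H$. Every pair that does not include $U$ keeps its distance from the settled stage, which is at least $H$. Therefore, if $\mathcal N$ is not empty, the next merge joins $U$ to some $C\in\mathcal N$, however ties are resolved.

In that merge $t=b(U)=H$. The host is $U$ under rule (i) because $s_4(C)\le H$, and under rule (ii) because $b(C)<H$. So the new union again has center $c(A)$ and $b=H$. By (6) for $C$, it again has $s_6<H$.

The argument repeats until all of $\mathcal N$ has been absorbed. By (∗), each successive union satisfies (R1)–(R3). The last one has no other center at distance less than $H$ from its own, so it satisfies (R4). The stage is then settled. □

Lemmas 5–7 combine to give the main result.

**Theorem 8.** The center algorithm is local, monotone admissible and metric admissible. For every finite metric or pseudo-metric data set, every run and every $k$, each cluster of the $k$-clustering lies within $28\Delta_k$ of its center. In particular, the $k$-clustering has diameter at most $56\Delta_k$.

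*Proof.* The first statement is Lemma 6. As long as all merges have height zero, all clusters have diameter zero and all stored numbers are zero. These stages are $0$-regular and satisfy the bound. By Lemma 7, the rest of the run divides into consecutive phases. Each phase begins at an $h$-regular stage with a merge of some height $H>h$, contains no higher merge, and ends at an $H$-regular stage.

Suppose that the $k$-clustering is produced in the phase with height $H$. There are more than $k$ clusters at the start of this phase. Two of them, say $A$ and $B$, have their centers in the same part of an optimal partition into $k$ clusters. Thus $\delta(A,B)\le\Delta_k$. By (R3) and (R4), both $s_3(A)$ and $s_3(B)$ are at most $4\delta(A,B)$. Hence

$$
H\le D(A,B)\le\max\{\delta(A,B),s_3(A),s_3(B)\}\le4\Delta_k .
$$

Every cluster $C$ of the $k$-clustering has $s_6(C)\le H$, by (R1) or Lemma 7. So $r_7(C)\le H$ by (5), and every point of $C$ is within $7H\le28\Delta_k$ of $c(C)$. □

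**Corollary 9.** If a metric data set can be covered by $k$ balls of radius $\rho$, then every cluster in the $k$-clustering of the center algorithm lies within $56\rho$ of its center. Moreover, a single run satisfies this bound and that of Theorem 8 for every metric $g\circ d$ obtained by a monotone transformation $g$.

*Proof.* Such a cover gives $\Delta_k\le2\rho$. A run for $d$ is also a run for $g\circ d$. □

The numbers $r_j$ are needed only once for each guest $B$, and can be found with $O(|B|^2)$ comparisons. A run therefore takes $O(n^3)$ comparisons and no arithmetic on distances. As Case 3 shows, a merge can be lower than the one before it. The algorithm shares this feature with the centroid and median algorithms.

## 3. A LOWER BOUND FOR METRIC ADMISSIBLE ALGORITHMS

The nearest-neighbor algorithm maximizes the separation for every $k$ [see reference (14)], but it is not metric admissible.$^{(2)}$ Laber and Batista$^{(15)}$ showed that a bounded diameter ratio is incompatible with a bounded ratio for separation. It is shown here that locality and metric admissibility already exclude the latter. No diameter guarantee, update formula, continuity or monotone admissibility is assumed.

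**Lemma 10.** Consider a local metric admissible algorithm, a run of it on a metric data set $S$, and a number $\tau>0$. Let $X\supset S$ be a metric data set in which every point outside $S$ is at distance at least $\tau$ from all other points. If the first $i$ merges of the run have height at most $\tau$, then they are also the first $i$ merges of a run on $X$. After these merges,

$$
D(C,\{x\})\ge d(x,S)\tag{7}
$$

for every cluster $C\subset S$ and every $x\in X\setminus S$, where $d(x,S)=\min_{y\in S}d(x,y)$.

*Proof.* Use induction on $i$, for all such $X$ at once. Suppose that the first $i$ merges can be made in every such $X$, which is trivially true for $i=0$.

Given $x\in X\setminus S$, introduce a point $x'$ with the same distances to $S$ as $x$, and put $d(x,x')=2d(x,S)$. Then $S\cup\{x,x'\}$ is a metric data set of the required kind, so the $i$ merges can be made in it. Locality gives $D(C,\{x\})=D(C,\{x'\})$. Metric admissibility then gives

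$$2d(x,S)=D(\{x\},\{x'\})\le2D(C,\{x\}).$$

By locality, (7) also holds in $X$. Thus every pair of clusters involving a point outside $S$ is at distance at least $\tau$. If the next merge on $S$ has height at most $\tau$, it can be made in $X$ as well. □

**Theorem 11.** For every local metric admissible algorithm and every positive integer $m$, there is a set of at most $m+4$ points on the real line, and a run on it, whose 3-clustering has separation at most $2/\sqrt m$ times the largest possible.

*Proof.* We first find a set $S$ of at most $m+2$ real numbers, with largest gap $\sigma$ between consecutive points, on which some run has a merge of height greater than

$$\tau=\tfrac12\sigma\sqrt m .$$

Fix a run on $P=\{0,1,\ldots,m\}$. If it has a merge of height greater than $\sqrt m$, take $S=P$ and $\sigma=1$.

Otherwise put $x=-\sqrt m$ and $y=m+\sqrt m$. By Lemma 10, some run on $P\cup\{x,y\}$ reaches the three clusters $P$, $\{x\}$ and $\{y\}$. Metric admissibility gives

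$$D(P,\{x\})+D(P,\{y\})\ge y-x>m.$$

So $D(P,\{z\})>m/2$ for some $z\in\{x,y\}$. Take $S=P\cup\{z\}$ and $\sigma=\sqrt m$. By Lemma 10 and locality, some run on $S$ ends with a merge of height greater than $m/2=\tau$.

In either case, add two points $u$ and $v$ with $|u-v|=\tau$, both at distance greater than $\tau$ from $S$. By Lemma 10, the run on $S$ can be followed up to, but not including, its first merge of height greater than $\tau$. At that stage there are at least four clusters. By (7), all cluster distances other than $D(\{u\},\{v\})$ exceed $\tau$. So $u$ and $v$ are merged next, and they lie together in the 3-clustering.

It follows that $S$ meets at least two of the three clusters. Two consecutive points of $S$ are then in different clusters, and the separation is at most $\sigma$. The partition $\{S,\{u\},\{v\}\}$ has separation $\tau$, and $\sigma/\tau=2/\sqrt m$. □

## 4. CONCLUSIONS

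Within the Lance and Williams family, a user who requires monotone and metric admissibility must accept a diameter ratio that grows at least linearly with the number of clusters. Theorem 8 shows that this loss is due to the update formula. A local algorithm can satisfy both conditions and stay within a constant factor of the optimal diameter at every stage, on all metric data.

The center algorithm is an existence result, and no claim is made about its behavior in practice. It uses distances inside the clusters, and its merge heights need not increase. The best constant for a local algorithm satisfying both conditions lies between $3+2\sqrt2$ and 56, and has not been determined here.

For separation the situation is different. Monotone admissibility costs nothing, since nearest neighbor is optimal. By Theorem 11, metric admissibility can cost a local algorithm a factor of order $\sqrt n$, even for three clusters on a line.
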